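# ON THE ESTIMATION OF THE ENTROPY OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993, *Ann. Inst. Statist. Math.*, **45**, 69–88), with projection pursuit in mind, related root-$n$ estimation of entropy to smoothness, tail weight and dimension. We consider the entropy of a $k$-dimensional projection of $p$-variate data, with error averaged over projections. We assume no smoothness, only that the density is at most $c(1+\|x\|)^{-\alpha}$ for some $\alpha>p$. Over such a class, uniformly root-$n$ consistent estimation is possible if and only if $p\ge 2k+1$. When $p\ge 2k+2$, a single estimator is asymptotically equivalent, for almost every projection, to the sample mean of the true log-density. When $k<p\le 2k$, the minimax error decreases polynomially but exceeds $n^{-1/2}$ by a power of $n$. At $p=2k$ the obstruction is a construction of Besicovitch type. Our estimator comes from a minimax argument and is not a practical algorithm.

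*Key words and phrases:* Besicovitch set, entropy, integral geometry, minimax rate, projection pursuit, root-$n$ consistency, sliced entropy.

## 1. Introduction

Our starting point is the study by Hall and Morton (1993) of histogram and kernel estimators of entropy. They found that those estimators are root-$n$ consistent when the density is smooth enough, its tails light enough and its dimension low enough. In two dimensions, for example, their kernel estimator needs more than four moments under their tail model. Their principal application was projection pursuit, where the density of interest is a marginal of a distribution in higher dimensions. The purpose of this paper is to determine what that fact is worth. We show that, for typical projections of a bounded density with a polynomial tail bound, it removes the need for smoothness and for any prescribed number of moments. This happens exactly when the projection discards more dimensions than it keeps.

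Some notation will make this precise. Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathbb R^p$. Fix $1\le k<p$ and put $d=p-k$. For a $k$-dimensional subspace $\theta$, write $\theta x$ for the orthogonal projection of $x$ onto $\theta$, and $f_\theta$ for the density of $\theta X_1$. Let $d\theta$ be the uniform probability distribution on such subspaces. Define

$$
I(\theta)=\int f_\theta\log f_\theta,\qquad
\bar I(\theta)=n^{-1}\sum_{i=1}^n\log f_\theta(\theta X_i),\qquad
J=\int I(\theta)\,d\theta .
$$

Thus $-I(\theta)$ is the entropy of the projection, and $-J$ is the sliced entropy of Goldfeld and Greenewald (2021) and Goldfeld *et al.* (2022). The unobservable mean $\bar I(\theta)$ is Hall and Morton's benchmark. Our model is the class $\mathcal F$ of all densities satisfying

$$
f(x)\le F(x)\equiv c(1+\|x\|)^{-\alpha},\qquad\text{where }\alpha>p\text{ and }\int F>1. \tag{1.1}
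$$

These restrictions say only that $F$ is integrable and that $\mathcal F$ has more than one member. Densities in $\mathcal F$ may be discontinuous everywhere and may vanish on irregular sets. Our main conclusion is that

$$
\inf_{\hat I}\sup_{f\in\mathcal F}\int E|\hat I(\theta)-I(\theta)|\,d\theta=O(n^{-1/2})
\quad\text{if and only if}\quad p\ge 2k+1. \tag{1.2}
$$

The same criterion holds for estimation of $J$. So projections onto a line require three dimensions, and projections onto a plane require five. For $p\ge 2k+2$ we obtain, for each $f\in\mathcal F$ and almost every $\theta$, the property that Hall and Morton sought:

$$
\hat I(\theta)=\bar I(\theta)+o_p(n^{-1/2}). \tag{1.3}
$$

Earlier root-$n$ theory rests on smoothness. For a $k$-variate density that is bounded away from zero on a compact support, the critical order of smoothness is $k/4$ (Birgé and Massart (1995), Laurent (1996)). Berrett *et al.* (2019) allow unbounded support, given smoothness above $k/2$, more than $k$ moments, and bounds on the derivatives relative to the density. For compactly supported densities of smoothness $s\le2$ that may vanish, Han *et al.* (2020) obtain the minimax rate $(n\log n)^{-s/(s+k)}+n^{-1/2}$. Their lower bound holds for every $s$. For sliced information measures, the explicit rates of Goldfeld and Greenewald (2021) require a smooth, compactly supported density. Those of Goldfeld *et al.* (2022) require compact support and $k+3$ bounded derivatives of the log-density.

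It is classical that projection smooths. On average, the projections of a compactly supported, square-integrable density have $s=d/2$ derivatives in $L^2$; see Mattila (2015). In view of the lower bound of Han *et al.*, an argument using only this smoothness cannot give the root-$n$ rate unless $p\ge3k$. For $k\ge2$, result (1.2) passes that barrier. The necessity part of (1.2) does not follow from smoothness bounds either, even for $k=1$.

Our upper bound does not use the smoothness of $f_\theta$ as its starting point. We put an arbitrary prior on $f$ and control posterior variances using an inequality of Busemann and Straus (1960) and Grinberg (1991). The passage from prediction to entropy is a standard coding argument; compare Barron and Cover (1991) and Yang and Barron (1999). The lower bound adapts the digit constructions of Besicovitch sets given by Sawyer (1987) and Keich (1999), arranged in the spirit of Falconer's (1986) sets with prescribed projections. It then turns a constant gain into a power by self-affine iteration, a device used by Logunov and Zakharov (2025) for a problem about points and lines. Its statistical step uses moment matching, as in Wu and Yang (2016). Section 2 gives the upper bounds and Section 3 the lower bounds.

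In projection pursuit one maximizes $I(\theta)$ (Huber (1985), Jones and Sibson (1987)). Under (1.1) alone, $I(\theta)$ cannot be estimated uniformly consistently at any prescribed $\theta$, so some averaging is needed. We show that if the index is averaged with a fixed smooth weight, however concentrated, then a unique nondegenerate maximizer can be estimated at rate $n^{-1/2}$, with a normal limit. This holds for $p\ge2k+2$, and for $p=2k+1$ if $f$ is positive almost everywhere on its support.

## 2. Attainable rates

### 2.1 *Summary*

Subsection 2.2 defines the estimator. It uses the whole $p$-variate sample, and does not require knowledge of $c$ or $\alpha$. Its convergence rates are stated in Subsection 2.3 and applied to projection pursuit in Subsection 2.4. Proofs are collected in Subsection 2.5. Throughout, $C$ denotes a positive constant that may depend on $p$, $k$ and $F$.

### 2.2 *Construction of the estimator*

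Let $\mathrm{KL}(f,g)=\int f\log(f/g)$. For a nonempty class $\mathcal G\subseteq\mathcal F$, define

$$
\rho_n(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}E\int \mathrm{KL}(f_\theta,\hat f_\theta)\,d\theta ,
$$

the infimum being over $p$-variate density estimators based on $n\ge0$ observations. The choice $\hat f=F/\int F$ shows that $\rho_n(\mathcal G)\le\log\int F$.

Enumerate as $\mathcal G_1,\mathcal G_2,\ldots$ the nonempty classes of the form

$$
\Big\{f\in\mathcal F:\ \int|f-u|\le\eta,\ \ f=0\text{ a.e. on }O\Big\}. \tag{2.1}
$$

Here $c,\alpha,\eta$ are rational, $u$ ranges over a countable dense subset of $L^1$, and $O$ is a finite, possibly empty, union of open cubes with rational vertices. The list contains $\mathcal F$ itself whenever $c$ and $\alpha$ are rational. The smaller classes are needed only for Theorem 2.2(b).

Let $\hat f^{(m)}_i$ be a density estimator based on $X_1,\ldots,X_i$ whose maximum risk over $\mathcal G_m$ is at most $\rho_i(\mathcal G_m)+(i+1)^{-1}$. Our entropy estimator is

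$$
\hat I(\theta)=n^{-1}\log\Big\{\sum_{m\ge1}2^{-m}\prod_{i=1}^n\hat f^{(m)}_{i-1,\theta}(\theta X_i)\Big\}. \tag{2.2}
$$

As in Hall and Morton's leave-one-out estimator, each observation is scored by a density estimate that does not use it.

### 2.3 *Convergence properties*

Put $\delta=(p-2k)(p-2k-1)/(16pd)$ and

$$
r_n=\begin{cases}
n^{-1/2-\delta}&\text{if }p\ge2k+2,\\
n^{-1/2}&\text{if }p=2k+1,\\
n^{-d/(p+1)}(\log 2n)^2&\text{if }k<p\le2k.
\end{cases}
$$

**THEOREM 2.1.** *For each class $\mathcal F$ defined by (1.1), and all $n\ge1$, we have $\rho_n(\mathcal F)\le Cr_n$ and*

$$
\sup_{f\in\mathcal F}\int E|\hat I(\theta)-\bar I(\theta)|\,d\theta\le Cr_n . \tag{2.3}
$$

Condition (1.1) gives $f_\theta(t)\le C(1+\|t\|)^{-(\alpha-d)}$, where $\alpha-d>k$. Hence $\int f_\theta(\log f_\theta)^2\le C$, and so $E|\bar I(\theta)-I(\theta)|\le Cn^{-1/2}$ uniformly in $f$ and $\theta$. The sufficiency part of (1.2) therefore follows from (2.3).

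**THEOREM 2.2.** *Let $f$ satisfy (1.1).*

(a) *If $p\ge2k+2$, then $E|\hat I(\theta)-\bar I(\theta)|=o(n^{-1/2})$ for almost every $\theta$.*

(b) *If $p=2k+1$, and $f$ is positive almost everywhere on the closed support of the distribution, then $\int E|\hat I(\theta)-\bar I(\theta)|\,d\theta=o(n^{-1/2})$.*

Part (a) gives (1.3). It follows that, for almost every $\theta$, $n^{1/2}\{\hat I(\theta)-I(\theta)\}$ is asymptotically normal with mean zero and variance $\operatorname{var}\{\log f_\theta(\theta X_1)\}$.

### 2.4 *Sliced entropy and projection pursuit*

Let $w(\phi,\theta)$ be a fixed smooth function of two $k$-dimensional subspaces, such as a kernel concentrated near $\theta=\phi$. Put $I_w(\phi)=\int w(\phi,\theta)I(\theta)\,d\theta$, and define $\hat I_w$ and $\bar I_w$ in the same way. Let $\hat\phi$ and $\bar\phi$ maximize $\hat I_w$ and $\bar I_w$ respectively.

**COROLLARY 2.1.** *Assume the conditions of either part of Theorem 2.2. Then $n^{1/2}\{\int\hat I(\theta)\,d\theta-J\}$ is asymptotically normal, with mean zero and variance $\operatorname{var}\{\int\log f_\theta(\theta X_1)\,d\theta\}$.*

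*Suppose in addition that $I_w$ has a unique maximizer $\phi_0$, at which its Hessian $\Lambda$ in local coordinates is nonsingular. Then $\hat\phi-\bar\phi=o_p(n^{-1/2})$, and*

$$
n^{1/2}(\hat\phi-\phi_0)\to N(0,\Lambda^{-1}\Sigma\Lambda^{-1})
$$

*in distribution, where $\Sigma=\operatorname{var}\{\int\nabla_\phi w(\phi_0,\theta)\log f_\theta(\theta X_1)\,d\theta\}$.*

### 2.5 *Proofs*

A *flat* is a $d$-dimensional affine subspace $\pi=t+\theta^\perp$, with $t\in\theta$. Give the flats the measure $d\pi=dt\,d\theta$. Those meeting a given bounded set have finite total measure. Write $Rg(\pi)=\int_\pi g$, so that $Rf(\pi)=f_\theta(t)$, and let $|U|$ denote Lebesgue measure of the appropriate dimension. By Fubini's theorem,

$$
\int d\pi\int_\pi h(x,\pi)\,dx=\int dx\int h(x,x+\theta^\perp)\,d\theta. \tag{2.4}
$$

In particular $\int Rg\,d\pi=\int g$. Polar coordinates then give, for a constant $c_0=c_0(p,k)$,

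$$
\int d\pi\int_\pi\int_\pi h(x,y)\,dx\,dy=c_0\iint h(x,y)\|x-y\|^{-k}\,dx\,dy. \tag{2.5}
$$

We use the Busemann–Straus–Grinberg inequality in the following form. For every bounded Borel set $U\subset\mathbb R^p$ and every $x$,

$$
\int|U\cap(x+\theta^\perp)|^p\,d\theta\le C|U|^d, \tag{2.6}
$$

where $C$ depends only on $p$ and $k$. The extension from convex sets to Borel sets is due to Gardner (2007). It is also the indicator case of Theorem 1.2 of Dann *et al.* (2016).

Call a kernel $H$ *admissible* if it is a finite sum $H(x,y)=\sum_jh_je_j(x)e_j(y)$, where the $e_j$ are orthonormal in $L^2(\mathbb R^p)$ and $0<h_j\le n^{-1}$. Such a kernel is nonnegative definite, has operator norm at most $n^{-1}$, and satisfies

$$
H(x,y)^2\le H(x,x)H(y,y),\qquad \int H(x,y)^2\,dy\le n^{-1}H(x,x). \tag{2.7}
$$

Given also a positive function $g$ and a Borel set $A$, define, with $0/0=0$,

$$
V_A(\pi)=\int_{A\cap\pi}\int_{A\cap\pi}g(x)^{1/2}H(x,y)g(y)^{1/2}\,dx\,dy,\qquad
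T(A)=\int\frac{V_A(\pi)}{\int_{A\cap\pi}g}\,d\pi .
$$

The next lemma is the source of the threshold $2k+1$. Its difficulty is that the denominator in $T$ may be very small. Put $F_1(x)=(1+\|x\|)^{-(\alpha+p)/2}$, which is integrable.

**LEMMA 2.1.** *Let $F/n\le g\le2F$. Let $H$ be admissible, with $H(x,x)\le\omega(x)F(x)$ for a function $0\le\omega\le1$. Then*

$$
T(\mathbb R^p)\le Cr_n. \tag{2.8}
$$

*If $p\ge2k+1$, then also*

$$
T(\mathbb R^p)\le Cn^{-1/2}\Big(\int\omega F_1\Big)^{1/(2d)}. \tag{2.9}
$$

(i) REDUCTION TO THE UNIT BALL. If the sets $A_j$ partition $A$, then $V_A^{1/2}\le\sum_jV_{A_j}^{1/2}$, because $H$ is nonnegative definite. The Cauchy–Schwarz inequality now gives $T(A)\le\sum_jT(A_j)$.

Let $B$ be the unit ball, $A_0=B$, and $A_j=2^jB\setminus2^{j-1}B$ for $j\ge1$. Fix $j$, and replace $g(x)$, $H(x,y)$ and $A_j$ by

$$
2^{jp}g(2^jx),\qquad 2^{jp}H(2^jx,2^jy),\qquad A=2^{-j}A_j\subseteq B.
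$$

This preserves admissibility and the value of $T$. We keep the symbols $g$ and $H$ for the rescaled functions. On $A$ the ratio of any two values of $g$ is at most $Cn$, and on $A\times A$,

$$
|H|\le M=M_j\equiv C2^{-j(\alpha-p)} .
$$

Every positive power of $M_j$ is summable in $j$.

(ii) THE CASE $p\ge2k+1$. For $x\in A$ and integer $l$, put $U_l(x)=\{y\in A:|H(x,y)|>2^l\}$. Define

$$
b(x,\pi)^2=\sum_l4^l|U_l(x)\cap\pi|^{p/d},\qquad
\beta(\pi)^{2d}=\int_{A\cap\pi}b(x,\pi)^{2d}\,dx .
$$

Minkowski's inequality in $L^d(d\theta)$, followed by (2.6) and (2.7), gives

$$
\Big\{\int b(x,x+\theta^\perp)^{2d}\,d\theta\Big\}^{1/d}
\le C\sum_l4^l|U_l(x)|\le Cn^{-1}H(x,x).
$$

Since $\beta$ vanishes on flats that miss $B$, Hölder's inequality and (2.4) yield

$$
\int\beta\,d\pi\le C\Big(\int\beta^{2d}\,d\pi\Big)^{1/(2d)}
\le Cn^{-1/2}\Big\{\int_AH(x,x)^d\,dx\Big\}^{1/(2d)}. \tag{2.10}
$$

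Now fix $\pi$. By the definition of $b$, the set $\{y\in A\cap\pi:|H(x,y)|>s\}$ has measure at most $\{2b(x,\pi)/s\}^{2d/p}$. Since $2d>p$, every Borel set $U'\subseteq A\cap\pi$ satisfies

$$
\int_{U'}|H(x,y)|\,dy\le\int_0^\infty\min\big[|U'|,\{2b(x,\pi)/s\}^{2d/p}\big]\,ds
\le Cb(x,\pi)|U'|^{1-p/(2d)} .
$$

Hölder's inequality then shows that, for $U,U'\subseteq A\cap\pi$,

$$
\int_U\int_{U'}|H|\le C\beta(\pi)\,|U|^{1-1/(2d)}\,|U'|^{1-p/(2d)}. \tag{2.11}
$$

The two exponents sum to at least one precisely when $p\ge2k+1$. Also $|U'|\le C$ and $d\ge2$. Consequently, when $|U|\le|U'|$, the right side of (2.11) is at most $C\beta(\pi)|U|^{3/4}|U'|^{1/4}$.

Apply this to the level sets $\{x\in A\cap\pi:g(x)^{1/2}>s\}$, and let $\mu(s)$ denote their measures. Write $g^{1/2}$ as the integral of the indicators of these sets. By the symmetry of $H$ and the inequality between geometric and arithmetic means,

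$$
\begin{aligned}
V_A(\pi)&\le C\beta(\pi)\iint_{0<t<s}\mu(s)^{3/4}\mu(t)^{1/4}\,ds\,dt\\
&\le C\beta(\pi)\iint_{0<t<s}\{\mu(s)(s/t)^{2/3}+\mu(t)(t/s)^2\}\,ds\,dt .
\end{aligned}
$$

The last double integral equals $4\int_0^\infty s\mu(s)\,ds=2\int_{A\cap\pi}g$. This cancels the denominator in $T(A)$, so $T(A)\le C\int\beta\,d\pi$. By (2.10), in the original scale,

$$
T(A_j)\le Cn^{-1/2}M_j^{1/2}\Big(2^{-jp}\int_{A_j}\omega\Big)^{1/(2d)} .
$$

Sum over $j$, using Hölder's inequality with weights $M_j^{1/2}$ and the bound $M_j^{1/2}2^{-jp}\le CF_1$ on $A_j$. This proves (2.9), and hence (2.8) for $p=2k+1$.

(iii) THE CASE $p\ge2k+2$. Partition $A$ into at most $C\log2n$ sets $P$, on each of which $g$ varies by a factor of at most two. For such a set put

$$
v=(g/\sup\nolimits_Pg)^{1/2}1_P,\qquad
W(\pi)=\int_\pi\int_\pi v(x)H(x,y)v(y)\,dx\,dy\ge0,\qquad
e(\pi)=|P\cap\pi| .
$$

Then

$$
T(P)\le2\int (W/e)\,d\pi . \tag{2.12}
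$$

This reduction is valid for all $p>k$.

For $s>0$ we have

$$
\iint v(x)H(x,y)v(y)\exp(-\|x-y\|^2/s^2)\,dx\,dy\le C\min(n^{-1},Ms^p).
$$

The first bound holds because the Gaussian factor is an average of functions $\exp\{iu\cdot(x-y)\}$ and $H$ has operator norm at most $n^{-1}$. The second holds because $|H|\le M$. Now $\|x\|^{-k}$ is a constant multiple of $\int_0^\infty s^{-k-1}\exp(-\|x\|^2/s^2)\,ds$. Therefore, by (2.5),

$$
\int W\,d\pi\le C\int_0^\infty s^{-k-1}\min(n^{-1},Ms^p)\,ds\le CM^{k/p}n^{-d/p}. \tag{2.13}
$$

Put $\gamma=(p-2k-1)/(2d)\in(0,1)$. By (2.11), $W\le C\beta e^{1+\gamma}$. Considering separately $e\le\tau$ and $e>\tau$, we find that $W/e\le C\beta\tau^\gamma+W/\tau$ for every $\tau>0$. Take $\tau=n^{-(p-2k)/(4p)}$. Then (2.10), (2.12) and (2.13) give

$$
T(P)\le Cn^{-1/2}(M^{1/2}\tau^\gamma+M^{k/p}\tau)\le CM^{k/p}n^{-1/2-2\delta}.
$$

Summing over $P$ and $j$ proves (2.8).

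(iv) THE CASE $p\le2k$. Use the partition and notation of (iii). Put

$$
b_1(x,\pi)=\int_{A\cap\pi}|H(x,y)|\,dy,\qquad \beta_1(\pi)^p=\int_{A\cap\pi}b_1(x,\pi)^p\,dx .
$$

By (2.7), the set $\{y\in A:|H(x,y)|>s\}$ has volume at most $C\min\{1,M/(ns^2)\}$. Minkowski's inequality and (2.6) give

$$
\Big\{\int b_1(x,x+\theta^\perp)^p\,d\theta\Big\}^{1/p}
\le C\int_0^M\min\{1,M/(ns^2)\}^{d/p}\,ds\le CM(nM)^{-d/p}\log2n ,
$$

where the last step uses $2d\le p$. By (2.4), the same bound holds for $(\int\beta_1^p\,d\pi)^{1/p}$.

We have both $W\le Me^2$ and $W\le\beta_1e^{1-1/p}$. Hence $W/e\le M^{1/(p+1)}\beta_1^{p/(p+1)}$. By (2.12) and Hölder's inequality,

$$
T(P)\le CM^{(k+1)/(p+1)}n^{-d/(p+1)}\log2n .
$$

Summing over $P$ and $j$ completes the proof of Lemma 2.1. $\square$

From now on, a *prior* in this section is a probability distribution on finitely many members of $\mathcal F$.

**LEMMA 2.2.** *Let $f$ be drawn from a prior with mean $\bar f$. Put $g=\bar f+F/n$ and $\omega(x)=\operatorname{var}\{f(x)\}/\{\bar f(x)F(x)\}$, with $0/0=0$. Then the bounds (2.8) and (2.9) hold with $T(\mathbb R^p)$ replaced by*

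$$
E\int\frac{\operatorname{var}(Rf\mid X_1,\ldots,X_n)}{Rg}\,d\pi . \tag{2.14}
$$

PROOF. Note that $0\le\omega\le1$, since $f^2\le fF$. The random function $\xi=(f-\bar f)/g^{1/2}$ has mean zero and takes finitely many values in $L^2$. Expand it in principal components as $\xi=\sum_j\xi_je_j$. Here the $e_j$ are orthonormal, and the $\xi_j$ are uncorrelated with variances $\gamma_j>0$. The kernel

$$
H(x,y)=\sum_j\frac{\gamma_j}{1+n\gamma_j}\,e_j(x)e_j(y)
$$

is admissible, and $H(x,x)\le E\xi(x)^2\le\omega(x)F(x)$ almost everywhere. Redefine the $e_j$ to be zero on the exceptional null set.

Put

$$
Y_j=n^{-1}\sum_{i=1}^n\frac{e_j(X_i)}{g(X_i)^{1/2}}-\int\frac{e_j\bar f}{g^{1/2}},\qquad \zeta_j=Y_j-\xi_j .
$$

Then $E(\zeta_j\mid f)=0$, and for all real $u_j$,

$$
E\Big(\sum_ju_j\zeta_j\Big)^2\le n^{-1}\int\Big(\sum_ju_je_j\Big)^2\frac{\bar f}{g}\le n^{-1}\sum_ju_j^2 .
$$

For almost every flat, $Rf=R\bar f+\sum_ja_j\xi_j$, where $a_j=R(g^{1/2}e_j)$. Estimate this quantity by $R\bar f+\sum_ja_js_jY_j$, where $s_j=n\gamma_j/(1+n\gamma_j)$. The mean squared error is at most

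$$
\sum_ja_j^2\{s_j^2/n+(1-s_j)^2\gamma_j\}=\sum_j\frac{a_j^2\gamma_j}{1+n\gamma_j}=V_{\mathbb R^p}(\pi).
$$

The posterior mean does at least as well. Hence (2.14) is at most $T(\mathbb R^p)$, and Lemma 2.1 applies. $\square$

The denominator in (2.14) involves the prior mean, whereas Kullback–Leibler risk calls for the posterior mean, which may be much smaller. We overcome this by repeatedly doubling the sample size.

**LEMMA 2.3.** *Let $\mathcal G\subseteq\mathcal F$. Suppose that (2.14) is at most $Dr_n$ for all $n\ge1$ and all priors on $\mathcal G$. Then $\rho_n(\mathcal G)\le C(Dr_n+n^{-1})$, where $C$ does not depend on $D$ or $\mathcal G$.*

PROOF. Put $\ell(a,b)=a\log(a/b)-a+b\ge0$. We use three elementary facts:

$$
\begin{gathered}
\ell(a,b)\le(a-b)^2/b,\qquad \ell(a,b)\ge b/2\ \text{ if }a\le b/8,\\
E\ell(Y,b)=E\ell(Y,EY)+\ell(EY,b),
\end{gathered} \tag{2.15}
$$

the last for bounded random variables $Y\ge0$.

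Fix a prior on $\mathcal G$. Let $\bar f_n$ be the posterior mean after $n$ observations, and put $K_n=E\int\ell(Rf,R\bar f_n)\,d\pi$. By the last identity in (2.15), $K_n$ is the Bayes risk for this loss, and so is nonincreasing. Comparison with the fixed estimate $F$ gives $K_1\le\int F$.

Write $\lambda=R\bar f_n$, $\lambda'=R\bar f_{2n}$, $g=\bar f_n+F/n$ and $b=\max(\lambda',Rg/8)$. Let $E_{2n}$ and $\operatorname{var}_{2n}$ be conditional on the first $2n$ observations. By (2.15),

$$
\begin{aligned}
E_{2n}\ell(Rf,\lambda')\le E_{2n}\ell(Rf,b)
&\le\frac{\operatorname{var}_{2n}(Rf)+(b-\lambda')^2}{b}\\
&\le\frac{8\operatorname{var}_{2n}(Rf)}{Rg}+(Rg/8-\lambda')_+\\
&\le\frac{8\operatorname{var}_{2n}(Rf)}{Rg}+\frac{RF}{8n}+\frac{\ell(\lambda',\lambda)}4 .
\end{aligned}
$$

Given the first $n$ observations, the posterior is a prior on $\mathcal G$. The hypothesis therefore applies to it and to the next $n$ observations. Also $E\int\ell(\lambda',\lambda)\,d\pi\le K_n$, by (2.15). Integrating the display gives

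$$
K_{2n}\le8Dr_n+Cn^{-1}+K_n/4 .
$$

Iterate this along powers of two. Since $nr_n$ is increasing and $K_n$ is nonincreasing, we obtain $K_n\le C(Dr_n+n^{-1})$, uniformly in the prior.

It remains to pass from Bayes risk to minimax risk. We use Fan's (1953) minimax theorem: minimum and supremum may be interchanged for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second.

Let $\mathcal A$ be the set of functions $a(x_1,\ldots,x_n;x)$ that are densities in $x$ and are bounded by $F(x)$. In the $L^2$ space with weight $F(x_1)\cdots F(x_n)/F(x)$, this set is convex, closed and bounded, and so is weakly compact. For each $f\in\mathcal F$, the risk

$$
E_f\int\ell(Rf,Ra+RF/n)\,d\pi
$$

is finite and convex in $a$. It is norm continuous, because $|\partial\ell/\partial b|\le n$ at the arguments concerned. Hence it is weakly lower semicontinuous.

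For any prior, the choice $a=\bar f_n$ has average risk at most $K_n+n^{-1}\int F$, since $\partial\ell/\partial b\le1$. Fan's theorem therefore supplies one $a\in\mathcal A$ whose risk is at most $C(Dr_n+n^{-1})$ throughout $\mathcal G$. Finally, put $Z=1+n^{-1}\int F$ and $\hat f=(a+F/n)/Z$. Then

$$
\int\ell(Rf,Z\,R\hat f)\,d\pi=\int\mathrm{KL}(f_\theta,\hat f_\theta)\,d\theta+Z-1-\log Z,
$$

and $Z-1-\log Z\ge0$. $\square$

*Proof of Theorem 2.1*

The bound on $\rho_n(\mathcal F)$ follows from Lemmas 2.2 and 2.3. For (2.3) we may enlarge $F$ so that $c$ and $\alpha$ are rational.

Put $\Delta=n\{\hat I(\theta)-\bar I(\theta)\}$. Given $X_1,\ldots,X_{i-1}$, the ratio $\hat f^{(m)}_{i-1,\theta}(\theta X_i)/f_\theta(\theta X_i)$ has mean at most one. Hence $Ee^\Delta\le1$, and so $E\Delta_+\le1$. Retaining just the $m$th term of (2.2) shows that

$$
-E\Delta\le m\log2+S_n(\theta),\qquad\text{where}\quad
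S_n(\theta)=\sum_{i=0}^{n-1}E\,\mathrm{KL}(f_\theta,\hat f^{(m)}_{i,\theta}).
$$

Since $|\Delta|=2\Delta_+-\Delta$, we conclude that, whenever $f\in\mathcal G_m$,

$$
nE|\hat I(\theta)-\bar I(\theta)|\le2+m\log2+S_n(\theta),\qquad
\int S_n\,d\theta\le\sum_{i=0}^{n-1}\Big\{\rho_i(\mathcal G_m)+\frac1{i+1}\Big\}. \tag{2.16}
$$

Choose $m$ with $\mathcal G_m=\mathcal F$. The last sum is then at most $Cnr_n$, which proves (2.3). $\square$

*Proof of Theorem 2.2*

Again take $c$ and $\alpha$ rational.

(a) With $\mathcal G_m=\mathcal F$ we have $\int S_n\,d\theta\le Cn^{1/2-\delta}$. Thus $\sum_j2^{-j/2}S_{2^j}(\theta)<\infty$ for almost every $\theta$. Since $S_n$ is nondecreasing in $n$, it follows that $S_n(\theta)=o(n^{1/2})$. Now use (2.16).

(b) Let $\epsilon>0$. Up to a null set, $\{f=0\}$ is the open complement of the support. We may therefore choose $\tau>0$, and a finite union $O$ of rational cubes in that complement, such that

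$$
\int_{\{f<\tau\}\setminus O}F_1\le\epsilon .
$$

Choose a class $\mathcal G_m$ of the form (2.1), with this $O$, that contains $f$ and has $L^1$ diameter at most $\epsilon\tau$.

Let $u$ be drawn from any prior on $\mathcal G_m$, and put $e(x)=E|u(x)-f(x)|$. Then $\int e\le\epsilon\tau$, $\operatorname{var}u\le Fe$ and $Eu\ge f-e$. The function $\omega$ of Lemma 2.2 vanishes almost everywhere on $O$. Where $f>0$ it satisfies $\omega\le2e/f$: this follows from the preceding bounds if $e\le f/2$, and from $\omega\le1$ otherwise. Hence $\int\omega F_1\le3\epsilon$.

By Lemma 2.2 and (2.9), Lemma 2.3 applies to $\mathcal G_m$ with $D=C\epsilon^{1/(2d)}$. Then (2.16) gives

$$
\limsup_{n\to\infty}n^{1/2}\int E|\hat I(\theta)-\bar I(\theta)|\,d\theta\le C\epsilon^{1/(2d)} .
$$

Let $\epsilon\to0$. $\square$

*Proof of Corollary 2.1*

By Theorem 2.1 or Theorem 2.2(b), $\int|\hat I-\bar I|\,d\theta=o_p(n^{-1/2})$. The first assertion follows from the central limit theorem for $\int\bar I\,d\theta$.

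Derivatives in $\phi$ act only on $w$. Hence $\hat I_w-\bar I_w=o_p(n^{-1/2})$ and $\bar I_w-I_w=O_p(n^{-1/2})$, uniformly and together with their first two derivatives. By compactness and uniqueness, $\hat\phi$ and $\bar\phi$ converge in probability to $\phi_0$. Taylor expansion of the first-order conditions shows that both equal

$$
\phi_0-\Lambda^{-1}\nabla\bar I_w(\phi_0)+o_p(n^{-1/2}).
$$

Finally, $\nabla\bar I_w(\phi_0)$ is an average of independent and identically distributed vectors with mean zero and covariance $\Sigma$. $\square$

## 3. Lower bounds

### 3.1 *Outline and statement of results*

It suffices to bound the error in estimating $J$, because $|\int\hat I\,d\theta-J|\le\int|\hat I-I|\,d\theta$. The infima below are over all estimators based on the full $p$-variate sample.

**THEOREM 3.1.** *Let $\mathcal F$ be defined by (1.1).*

(a) *If $k<p\le2k$, there exists $\delta'>0$, depending only on $p$ and $k$, such that*

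$$
\liminf_{n\to\infty}\ \inf_{\hat J}\sup_{f\in\mathcal F}P\big(|\hat J-J|\ge n^{-d/p+\delta'}\big)\ge\tfrac12 .
$$

(b) *For all $p>k$, $\liminf_{n\to\infty}n^{1/2}\inf_{\hat J}\sup_{f\in\mathcal F}E|\hat J-J|>0$.*

Since $d/p\le1/2$ in part (a), this completes the proof of (1.2). For $p\ge2k+1$ the minimax error has exact order $n^{-1/2}$. For $p\le2k$ it lies between constant multiples of $n^{-d/p+\delta'}$ and $n^{-d/(p+1)}(\log n)^2$. We have not determined the exact exponent in that range.

The following heuristic explains the proof. A sample of size $n$ says little about the height of $f$ on a set of volume below $n^{-1}$. That height affects $I(\theta)$ most when the projection of the set overlaps nothing else. Now scatter about $h^{-k}$ balls of radius $h=n^{-1/p}$. A fixed fraction of them will typically have isolated projections, and their total volume is about $n^{-d/p}$. This suggests failure of the root-$n$ rate when $p<2k$, but says nothing when $p=2k$. The next theorem shows that suitably arranged thin sets do better than this by a power.

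Write points of $\mathbb R^p$ as $(x,y)\in\mathbb R^d\times\mathbb R^k$, and let $Q=[-1,1]^p$. For vectors and matrices, $|\cdot|$ now denotes the largest absolute entry. Given a $k\times d$ matrix $S$, the *shadow* of a set at slope $S$ is its image under $\Pi_S(x,y)=y-Sx$. The level sets of $\Pi_S$ are the flats of slope $S$. A member of a finite family $\mathcal E$ is *isolated* at $S$ if its shadow meets that of no other member. Let $N(\mathcal E,S)$ be the number of isolated members. Put

$$
L=8kd,\qquad\sigma=(128kL)^{-1}.
$$

**THEOREM 3.2.** *For all $k,d\ge1$ there exist $a\in(0,1)$ and $\eta>0$ with the following property. For every integer $r\ge0$ there is a finite family $\mathcal E_r$ of disjoint parallelepipeds in $Q$, each of volume $2^pa^r$, such that*

$$
a^r\int_{|S|\le\sigma}N(\mathcal E_r,S)\,dS\ge(2\sigma)^{kd}\,a^{r(d/p-\eta)} . \tag{3.1}
$$

### 3.2 *Proofs*

We first construct a family whose shadows are mostly separate at small slopes, and strongly compressed at larger ones.

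**LEMMA 3.1.** *For each integer $m\ge1$ there are $2^{mk}$ cubes $Q_b=z_b+\sigma2^{-m}Q\subseteq2Q$ with the following properties.*

(i) *If $|S|\le\sigma$, at least three quarters of the cubes are isolated at $S$.*

(ii) *If $1\le|S|\le D$, the $2^{-m}$-neighbourhood of the union of their shadows has volume at most $C_D/m$, where $C_D$ depends only on $D$, $p$ and $k$.*

PROOF. Define a path $\Gamma(t)$, $0\le t\le1$, of $d\times k$ matrices as follows. Start at zero. Take the $kd$ entries in turn, and move each from $0$ to $1$, then to $-1$, then back to $0$, at speed $L$. This takes time $1/2$, after which the path stays at zero. Write $\Gamma_j=\Gamma(j/m)$. For $u\in\mathbb R^k$,

$$
|S\Gamma(t)u|\le|S||u|,\qquad |S\{\Gamma(t)-\Gamma(t')\}u|\le L|t-t'||S||u|. \tag{3.2}
$$

For $b=(b_1,\ldots,b_m)$, with each $b_j\in\{-1,1\}^k$, define $z_b=(x_b,y_b)$ by

$$
x_b=\sum_{j=1}^m2^{-j}\Gamma_jb_j,\qquad y_b=\sum_{j=1}^m2^{-j}b_j .
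$$

The digits $b_1,\ldots,b_j$ specify a dyadic subcube of $[-1,1]^k$ of side $2^{1-j}$, which we call a cell of generation $j$. The points $y_b$ are the centres of the cells of generation $m$.

(i) Suppose that the shadows of $Q_b$ and $Q_{b'}$ meet, and that $b$ and $b'$ first differ at index $j$. Since $|y_b-y_{b'}|\ge2^{1-m}$,

$$
|\Pi_S(z_b-z_{b'})|\le4\sigma2^{-m}\le|y_b-y_{b'}|/4 .
$$

On the other hand,

$$
\Pi_S(z_b-z_{b'})=(\mathrm{Id}-S\Gamma_j)(y_b-y_{b'})-\sum_{i\ge j}2^{-i}S(\Gamma_i-\Gamma_j)(b_i-b_i').
$$

By (3.2), the first term has norm at least $|y_b-y_{b'}|/2$, and the sum has norm at most $4\sigma L2^{-j}/m$. Therefore $|y_b-y_{b'}|\le16\sigma L2^{-j}/m$.

The two points lie in different cells of generation $j$. So the whole generation-$m$ cell about $y_b$ lies within $32\sigma L2^{-j}/m$ of the boundary of its generation-$j$ cell. For a given $j$, these boundary layers occupy a fraction at most $32k\sigma L/m=1/(4m)$ of $[-1,1]^k$. Summing over $j\le m$ proves (i).

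(ii) Choose an entry with $|S_{uv}|\ge1$. At some time $t\le1/2$, the only nonzero entry of $\Gamma(t)$ is $1/S_{uv}$, in position $(v,u)$. Row $u$ of $\mathrm{Id}-S\Gamma(t)$ then vanishes.

Put $j=\lfloor mt\rfloor\le m/2$, and fix $b_1,\ldots,b_j$. The part of $\Pi_Sz_b$ that can still vary is $\sum_{i>j}2^{-i}(\mathrm{Id}-S\Gamma_i)b_i$. By (3.2), each of its coordinates is at most $(1+D)2^{-j}$ in absolute value, and coordinate $u$ is at most $2DL2^{-j}/m$. Passing from the points $\Pi_Sz_b$ to the neighbourhood of the shadows adds at most $(2+dD)2^{-m}$ in each coordinate, and $2^{-m}\le2^{1-j}/m$.

The neighbourhood is thus covered by $2^{jk}$ boxes, each of volume at most $C_D2^{-jk}/m$. $\square$

*Proof of Theorem 3.2*

(i) A BASIC CONFIGURATION. Let $W$ be a large integer. For

$$
V\in\{0,2,\ldots,2(W-1)\}^{k\times d},\qquad \tau\in\{0,9,\ldots,9(W-1)\}^k,
$$

define $B_{V,\tau}(x,y)=(x,y+Vx+\tau)$. Call the sets $B_{V,\tau}Q_b$ *tiles of class $V$*. There are $W^{kd}$ classes, each containing $W^k2^{mk}$ tiles. We claim that, if $m$ is large enough in terms of $W$, then for every $V$ and every $|S|\le\sigma$,

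$$
\text{at least half the tiles of class }V\text{ are isolated, among all tiles, at slope }V+S. \tag{3.3}
$$

To see this, note that $\Pi_{V+S}B_{V',\tau}z=\Pi_{V-V'+S}z+\tau$. When $V'=V$, the shadows belonging to a given $\tau$ lie in $\tau+[-4,4]^k$, and these boxes are disjoint. By Lemma 3.1(i), at least three quarters of the tiles of class $V$ are therefore isolated within their class. Each of their shadows has diameter at most $2^{-m}$ and volume at least $(2\sigma2^{-m})^k$.

When $V'\ne V$ we have $1\le|V-V'+S|\le2W$. By Lemma 3.1(ii), the $2^{-m}$-neighbourhood of all shadows from other classes has volume at most $W^{kd+k}C_{2W}/m$. Choose $m$ so that this is at most $(2\sigma)^k/4$. A shadow of class $V$ that meets a shadow from another class lies inside this neighbourhood. So at most $2^{mk}/4$ of the disjoint shadows just found can do so. This proves (3.3).

(ii) ITERATION. Every tile lies in $\{|x|\le2,\ |y|\le15dW\}$. The map $\Psi(x,y)=(x/2,\ \sigma y/(4W))$ carries that set into $Q$. Hence each affine map

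$$
A_{V,\tau,b}(z)=\Psi B_{V,\tau}(z_b+\sigma2^{-m}z)
$$

carries $Q$ into itself. All these maps have determinant $a=c_12^{-mp}W^{-k}<1$, where $c_1$ depends only on $p$ and $k$.

A map of class $V$ takes flats of slope $S$ to flats of slope $\sigma(V+S)/(2W)$. As $S$ ranges over $\{|S|\le\sigma\}$, these new slopes fill subsets of $\{|S|\le\sigma\}$ that are disjoint for different $V$.

Let $\mathcal E_0=\{Q\}$, and let $\mathcal E_{r+1}$ consist of the images of the members of $\mathcal E_r$ under all the maps $A_{V,\tau,b}$. Suppose that $G\in\mathcal E_r$ is isolated at $S$, and that the tile $B_{V,\tau}Q_b$ is isolated at $V+S$. Then $A_{V,\tau,b}G$ is isolated in $\mathcal E_{r+1}$ at $\sigma(V+S)/(2W)$. By (3.3) and a change of variables,

$$
\int_{|S|\le\sigma}N(\mathcal E_{r+1},S)\,dS\ge c_2W^k2^{mk}\int_{|S|\le\sigma}N(\mathcal E_r,S)\,dS,
\qquad c_2=\tfrac12(\sigma/2)^{kd}.
$$

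Each step therefore multiplies the left side of (3.1) by at least

$$
a\,c_2W^k2^{mk}=c_1c_22^{-md}=c_1^{k/p}c_2W^{kd/p}\,a^{d/p}.
$$

The coefficient of $a^{d/p}$ does not depend on $m$. Choose $W$ so that this coefficient is at least two, then choose $m$ as in (i), and define $\eta$ by $a^{-\eta}=2$. Then (3.1) follows by induction.

Finally, delete from $\mathcal E_r$ the members that are isolated at no slope. This does not decrease $N$, and the remaining members are disjoint. $\square$

*Proof of Theorem 3.1(a)*

Below, $c_3,c_4,\ldots$ are positive constants not depending on $n$.

(i) TWO PRIORS. Put $\Omega=\{(x,y):|y|\le\epsilon(2+|x|)\}$. Choose $\epsilon\in(0,1)$ so small that the integral of $F$ outside $\Omega$ exceeds one. There is then a compactly supported density $f_0\le F$ that vanishes on $\Omega$.

Take $a$ and $\eta$ from Theorem 3.2, and let $r$ be the least integer with $a^r\le n^{-1-\eta/2}$. Let $G_1,G_2,\ldots$ be the images of the members of $\mathcal E_r$ under $(x,y)\mapsto(x,\epsilon y)$. Their common volume $v$ is of exact order $n^{-1-\eta/2}$, and there are at most $C/v$ of them.

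Call a flat *private* to $G_i$ if it lies in $\Omega$, meets $G_i$, and meets no other $G_j$. Every flat of slope $\epsilon S$, with $|S|\le\sigma$, that meets some $G_i$ lies in $\Omega$. On bounded sets of slopes, $d\theta$ has a density bounded away from zero. Hence, by (3.1),

$$
\mu\equiv\sum_i\int_{\pi\text{ private to }G_i}|G_i\cap\pi|\,d\pi
\ge c_3a^{r(d/p-\eta)}\ge c_4n^{-d/p+\eta/2}. \tag{3.4}
$$

Fix an integer $q>1+2/\eta$. Under prior $0$, let $U_1,U_2,\ldots$ be independent Binomial$(q,1/2)$ variables, each conditioned to be even. Under prior $1$, condition each to be odd. The two laws have the same mean, and

$$
E_0e^{-sU_i}-E_1e^{-sU_i}=2^{1-q}(1-e^{-s})^q\ge0\qquad(s\ge0). \tag{3.5}
$$

With $\kappa=q^{-1}\min_QF$, define

$$
\nu=f_0+\kappa\sum_iU_i1_{G_i},\qquad Z=\int\nu,\qquad f=\nu/Z .
$$

Then $\nu\le F$ and $1\le Z\le C$, so $f\in\mathcal F$. Write $\psi(u)=u\log u$ and $J(\nu)=\int\psi(R\nu)\,d\pi$. We have $|J(\nu)|\le C$ and

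$$
J(f)=J(\nu)/Z-\log Z. \tag{3.6}
$$

(ii) SEPARATION. For $u\ge0$,

$$
\psi(u)=\int_0^\infty\{e^{-su}-1+u(1-e^{-s})\}s^{-2}\,ds .
$$

Indeed, both sides vanish at $0$ and $1$ and have second derivative $1/u$. Since $R\nu$ has the same mean under both priors,

$$
E_0\psi(R\nu)-E_1\psi(R\nu)=\int_0^\infty(E_0e^{-sR\nu}-E_1e^{-sR\nu})s^{-2}\,ds .
$$

By independence and (3.5), this is nonnegative on every flat, however many sets $G_i$ the flat meets. On a flat private to $G_i$ we have $R\nu=\kappa|G_i\cap\pi|U_i$, and the difference equals

$$
\kappa|G_i\cap\pi|\,2^{1-q}\int_0^\infty(1-e^{-s})^qs^{-2}\,ds .
$$

Consequently

$$
E_0J(\nu)-E_1J(\nu)\ge c_5\mu. \tag{3.7}
$$

(iii) CONCENTRATION. On a bounded interval, $\psi$ has a concave modulus of continuity of the form $Ct\log(C/t)$. Changing one $U_i$ changes $R\nu(\pi)$ by at most $C|G_i\cap\pi|$, and $\int|G_i\cap\pi|\,d\pi=v$. Apply Jensen's inequality on the flats meeting $Q$. For large $n$, it shows that $J(\nu)$ changes by at most $Cv\log(1/v)$.

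The Efron–Stein inequality now gives, under either prior,

$$
\operatorname{var}J(\nu)\le Cv\{\log(1/v)\}^2=o(n^{-1}).
$$

Also $\operatorname{var}Z\le Cv=o(n^{-1})$, and $EZ$ is the same under both priors. By (3.4), (3.6) and (3.7), there are numbers $j_0$ and $j_1$ such that

$$
J(f)=j_h+o_p(n^{-1/2})\ \text{ under prior }h,\qquad j_0-j_1\ge c_6n^{-d/p+\eta/2}. \tag{3.8}
$$

(iv) INDISTINGUISHABILITY. Suppose first that we observe a Poisson process of intensity $2n\nu$. Given the counts in the sets $G_i$, its law is the same under both priors. Under either prior these counts are independent.

Let $\mathcal P_t$ denote the Poisson law with mean $t$, and take $t=2n\kappa v$. The difference between the two laws of a single count is the convolution power

$$
2^{1-q}\sum_{l=0}^q(-1)^l\binom ql\mathcal P_{lt}=2^{1-q}(\mathcal P_0-\mathcal P_t)^{*q}.
$$

Its $\ell^1$ norm is at most $2^{1-q}(2t)^q$. The total variation distance between the two laws of the process is therefore at most

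$$
Cv^{-1}(nv)^q\le Cn^{1-(q-1)\eta/2}\to0 .
$$

Since $Z\ge1$, the process contains at least $n$ points with probability tending to one, uniformly in $\nu$. On that event, $n$ of its points chosen at random form a sample from $f$. So the total variation distance between the two laws of $(X_1,\ldots,X_n)$ also tends to zero.

Take $\delta'=\eta/4$. Given any estimator $\hat J$, test between the priors by choosing the nearer of $j_0$ and $j_1$. The two error probabilities sum to at least $1-o(1)$. Because $d/p\le1/2$, (3.8) shows that an error implies $|\hat J-J|\ge n^{-d/p+\delta'}$, outside an event whose probability tends to zero and which does not depend on $\hat J$. This proves (a). $\square$

The same argument justifies the remark in Section 1 about a prescribed $\theta$. Rotate so that $\theta^\perp=\{y=0\}$, and replace $d\theta$ by a point mass. Take the $G_i$ to be products of $[-1,1]^d$ with the cells of a regular grid on $[-\epsilon,\epsilon]^k$, with $v$ of order $n^{-2}$ and $q=3$. Then $\mu$ is a positive constant. Steps (ii)–(iv) show that no estimator of $I(\theta)$ is uniformly consistent over $\mathcal F$.

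*Proof of Theorem 3.1(b)*

Take distinct $f_0,f_1\in\mathcal F$, and put $f_t=(1-t)f_0+tf_1$. The characteristic functions of $f_0$ and $f_1$ differ on an open set, so $Rf_0\ne Rf_1$ on a set of flats of positive measure. Thus $t\mapsto J(f_t)$ is strictly convex. On some compact subinterval of $(0,1)$, its difference quotients are therefore bounded away from zero.

On that subinterval, $\int(f_t-f_{t'})^2/f_t\le C(t-t')^2$. Choose $t-t'$ to be a small multiple of $n^{-1/2}$. The laws of the two samples are then within total variation distance $1/2$, while the values of $J$ differ by at least a constant multiple of $n^{-1/2}$. The testing argument above gives (b). $\square$
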